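# Choosing a Toolkit with a Slightly Wrong Model: Whether Bayes-rule Based Heuristics Learn Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the toolkit problem of Francetich and Kreps (2019) when none of the decision maker's finitely many hypotheses is exactly true. We construct one model and a computable sequence of true distributions, all close to the same hypothesis. Under the $n$th distribution, and from any full-support prior, her average payoff converges almost surely to the objective optimum if and only if a universal machine halts on input $n$. This holds for all six heuristics of Francetich and Kreps and for the subjectively optimal strategy, provided that the forward-looking rules use a discount factor below a bound fixed in advance. It survives all sufficiently small changes in the payoffs and the truth, and all sufficiently small changes in the hypotheses that preserve their product form. Hence no algorithm decides whether misspecified Bayesian learning succeeds, even generically within this class, and none approximates the probability of success to within a fixed error below one half.

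Keywords: Heuristics, multi-armed bandits, misspecified learning, undecidability

## 1 Introduction

A manager assembles a team each week from a pool of candidates. To economize on evidence, she assumes that candidates with the same training are alike, so that a good week from one of them raises her opinion of the other. Suppose she is wrong about this: one is better than average and the other very slightly worse. Her opinion of both then rises while she employs the first and falls while she employs the second. Her beliefs determine whom she hires, and whom she hires determines the direction in which her beliefs move. Will she end up with the best team?

Francetich and Kreps (2019) study six Bayes-rule based heuristics for problems of this kind, assuming that one of the decision maker's hypotheses is true. Under that assumption, Thompson Sampling and Harmonic Sampling earn the objectively optimal average payoff with probability one. They close by warning that Bayesian heuristics may fare badly when the decision maker's beliefs are misspecified, and by urging that theorems be combined with simulations. We ask what theorems and simulations can establish when the truth lies just outside her model.

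When a misspecified Bayesian settles down is a central question in the theory of learning. With exogenous data, her posterior concentrates on the best-fitting hypotheses (Berk, 1966). With endogenous data, her actions may cycle (Nyarko, 1991). Esponda and Pouzo (2016) and Fudenberg, Lanzani, and Strack (2021) describe the possible limits when there is convergence. The dynamics are well understood with two hypotheses (Fudenberg, Romanyuk, and Strack, 2017) and in some monotone environments (Heidhues, Kőszegi, and Strack, 2018). For general models, Esponda, Pouzo, and Yamamoto (2021) approximate action frequencies by a differential inclusion and show that these frequencies need not converge. Frick, Iijima, and Ishii (2023) give sufficient conditions for local and global stability and show that small misspecifications can have large effects. Dai, Chen, and Qian (2026) study Thompson Sampling with finitely many wrong hypotheses. Missing from this literature is a checkable condition that is necessary and sufficient for almost-sure learning in finite models, or at least in generic ones.

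We show that there is no such condition, even for generic models of the kind used by our manager. Given a counter machine, we construct a model and, for each input $n$, an open set of problems in which one hypothesis is nearly true. If the machine halts on $n$, the decision maker learns the best toolkit with probability one, from every full-support prior. If it does not, she cycles forever among poor toolkits with positive probability, and for some priors with probability close to one. The same problems work for all six heuristics and for the subjectively optimal strategy, up to a discount factor fixed in advance.

Undecidability is known for partially observed control problems with a changing hidden state (Madani, Hanks, and Condon, 2003), for systems with piecewise-constant derivatives (Asarin, Maler, and Pnueli, 1995), and for replicator dynamics (Andrade, Frongillo, and Piliouras, 2022). Closest in method is Gamarnik (2002), who embeds counter machines in constrained random walks. Such reductions prescribe the dynamics exactly, and in several settings perturbation or noise restores computability (Asarin and Bouajjani, 2001; Braverman, Grigo, and Rojas, 2012). Here every observation is noisy, the rates at which beliefs move are known only approximately, and the initial belief is arbitrary.

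Three devices deal with these difficulties. Against noise, the computation runs on a growing scale, so that its errors are summable; Soloveichik et al. (2008) use this principle for chemical reaction networks. Against unknown rates, we store a counter as an exponent, as in work on hybrid automata (Henzinger et al., 1998), but in the *ratio* of two log-likelihood ratios. Both are routed through the same sequence of unknown gains, which then cancel exactly. Against arbitrary initial beliefs, the computation keeps restarting, as in Blondel et al. (2001). Our restarts are triggered by a coin made from the decision maker's own sampling noise.

Sections 2 and 3 describe the problem and the heuristics. Section 4 states the main result, and Section 5 draws its consequences for theorems and simulations. Section 6 gives the construction and Section 7 discusses its scope. All proofs are in the appendix.

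## 2 Formulation

At each date $t=0,1,\ldots$, a decision maker (she) picks a toolkit $K_t$ from the subsets of a finite set $X$ of tools. The state $v_t\in V=\{0,1\}^X$ records which tools are *useful* that day. States are i.i.d. with distribution $\mu$. She sees $v_t(x)$ for $x\in K_t$ and receives a payoff $W(v_t,K_t)$ that depends on $v_t$ only through these coordinates.

She holds a full-support prior $\pi_0$ over finitely many hypotheses $\mu_\theta$, and $\pi_t$ is her posterior when she chooses $K_t$. We depart from Francetich and Kreps (2019) in one respect: $\mu$ need not be one of the $\mu_\theta$. Probability statements about what happens refer to the true distribution $\mu$.

### Notation and language

The expected payoff of $K$ is $w_\theta(K)$ under $\mu_\theta$, $w(\pi,K)$ under the belief $\pi$, and $w_\mu(K)$ under the truth. The objective optimum is $w^*=\max_K w_\mu(K)$. When the best toolkit under $\mu_\theta$ is unique, we call it $K^*_\theta$. We write $\pi[K]$ for the probability that $\pi$ gives to the hypotheses under which $K$ is optimal. Distances between distributions are in total variation.

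A *two-counter machine* is a finite program acting on nonnegative integers $n_1,n_2$. Each step either increments a counter, or tests whether a counter is zero, decrements it if not, and branches on the result. On input $n$, the machine starts from $(n,0)$. There is a two-counter machine, which we call universal, whose set of halting inputs is undecidable (Minsky, 1967, Chapter 14).

### Paired tools

In a *paired model*, the tools come in pairs $\{i^+,i^-\}$ indexed by $i\in I$. The decision maker believes that each pair has a quality $\theta_i\in\{+1,-1\}$, shared by its two members. There is one hypothesis for each profile $\theta$. Under $\mu_\theta$ the tools are independent, and a tool $x$ in pair $i$ is useful with probability $p_x(\theta_i)\in(0,1)$. Her prior may correlate the qualities in any way.

A *model* consists of the probabilities $p_x(\pm1)$ and the payoffs $W$. A *problem* consists of a model and a full-support distribution $\mu$ on $V$, under which the tools need not be independent. For given $I$, the problems form an open subset of a Euclidean space, and the words "open" and "dense" refer to that space.

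Let $\mu_+$ be the hypothesis that all qualities are $+1$, and let $K^+=\{i^+:i\in I\}$.

## 3 Bayes-rule-based Heuristics

We consider seven decision rules. The first six are those of Francetich and Kreps (2019). Ties may be broken in any way.

**Adaptive Myopia (AM)** maximizes $w(\pi_t,K)$.

**Harmonic Sampling (HS)** takes the full toolkit $X$ with probability $1/(t+1)$ and otherwise follows AM.

**Thompson Sampling (TS)** draws a hypothesis from $\pi_t$ and takes its optimal toolkit.

**The upper-confidence-bound heuristics (BUCB and BUCBx)** consider the optimal toolkits of those hypotheses whose posterior probability exceeds a fixed positive threshold. BUCB ranks each by its payoff under its own hypothesis, and BUCBx ranks them by $w(\pi_t,\cdot)$. If no hypothesis qualifies, both follow TS.

**Approximate Dynamic Programming (ADP$m$)** takes the first step of the best plan that learns for $m$ dates and then keeps one toolkit forever, with payoffs discounted by $\delta$.

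**The subjectively optimal strategy** maximizes her subjective expectation of $\sum_t\delta^tW(v_t,K_t)$.

Our analysis uses only one property of these rules. A rule is **regular** in a given problem, with constant $\Lambda$, if at every date and for every toolkit $K$,

$$\mathbf P(K_t=K\mid\text{past choices and observations})\le\Lambda\left(\pi_t[K]+\frac{\mathbf 1_{\{K=X\}}}{t+1}\right).$$

Thus, apart from an occasional look at all the tools, a regular rule seldom takes a toolkit that the decision maker is nearly sure is not the best. TS and the two confidence-bound heuristics are regular in every problem. The others will be regular in the problems we construct.

## 4 Asymptotic Behavior of the Heuristics

Fix a tolerance $\eta\in(0,1/2)$. We distinguish two outcomes.

- She **learns** if $\pi_t(\mu_+)\to1$, the frequency of $K^+$ tends to one, and her average payoff tends to $w^*$.
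- She **cycles** if neither her beliefs nor the empirical frequencies of her toolkits converge, the frequency of $K^+$ tends to zero, and the upper limit of her average payoff is at most $\eta$.

The following is our main result.

**Proposition 1.** *Fix $\eta\in(0,1/2)$, $\bar\delta\in(0,1)$, and a two-counter machine $\mathcal M$. There are a paired model with rational parameters and rational distributions $\mu^{(n)}$, $n=0,1,\ldots$, computable from $n$ and differing only in the probability that one tool is useful, with the following property. For each $n$, the problem formed by the model and $\mu^{(n)}$ has an open neighborhood $\mathcal U_n$ such that, in every problem in $\mathcal U_n$:*

*(a) The hypothesis $\mu_+$ is nearly true. Its distance from $\mu$ is less than $\eta$ times the distance between any two hypotheses, and it gives the expected payoff of every toolkit to within $\eta$. The toolkit $K^+$ is objectively optimal, $w^*>1-\eta$, and every other toolkit has true expected payoff below $\eta$.*

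*(b) AM, HS, TS, BUCB, and BUCBx are regular. So are ADP$m$, for every $m$, and every subjectively optimal strategy, whenever $\delta\le\bar\delta$. The constants do not depend on the prior.*

*(c) For every regular rule and every full-support prior, almost surely she either learns or cycles.*

*(d) If $\mathcal M$ halts on input $n$, then for every regular rule and every full-support prior she learns with probability one.*

*(e) If $\mathcal M$ does not halt on input $n$, then for every regular rule and every full-support prior she cycles with positive probability. Moreover, for every $\Lambda$ and $\epsilon>0$ there is a nonempty open set of priors from which, under every rule that is regular with constant $\Lambda$, with probability above $1-\epsilon$ she cycles and $\pi_t(\mu_+)<1/2$ at all dates.*

Had $\mu_+$ been exactly true, HS and TS would have earned $w^*$ almost surely (Francetich and Kreps, 2019, Propositions 2 and 3). Nor are these problems hard for someone who ignores the model. If she takes $X$ at the dates $2^k$ and otherwise takes the toolkit that would have done best on those dates, the strong law gives her $w^*$ in every one of them.

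## 5 Theorems and Simulations

Apply Proposition 1 to a universal machine, and let $I$ be the resulting set of pairs.

**Proposition 2.** *Fix any of the seven rules, with $\delta\le\bar\delta$ where a discount factor is used.*

*(a) Given a rational problem with pairs $I$ and the uniform prior, ask whether her average payoff converges to $w^*$ almost surely. No algorithm answers this question on a dense set of problems without ever giving a wrong answer, even if it may run forever on the others.*

*(b) Fix $\epsilon<1/2$. No algorithm, given $n$ and a rational full-support prior, computes the probability that she learns under $\mu^{(n)}$ to within $\epsilon$.*

*(c) For TS, there is no computable function $T(n,\pi_0)$, defined for all $n$ and all rational full-support priors, with the following property: whenever she learns almost surely under $\mu^{(n)}$, the probability that $\pi_t(\mu_+)\ge1/2$ for some $t\le T(n,\pi_0)$ is at least $1/2$.*

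Part (a) rules out a checkable characterization of successful learning, including one that sets aside nongeneric cases. Part (b) shows that the difficulty is not confined to events of negligible probability. Part (c) says that no procedure tells a simulator how long to wait for learning that is certain to come.

## 6 The Test Problems

### Scores

An observation of tool $x$ contributes a log-likelihood ratio in favor of quality $+1$ for its pair:

$$\ell_x(1)=\ln\frac{p_x(+1)}{p_x(-1)},\qquad \ell_x(0)=\ln\frac{1-p_x(+1)}{1-p_x(-1)}.$$

Let $\alpha_i$ be the true mean of $\ell_{i^+}$, and let $-\beta_i$ be the true mean of $\ell_{i^-}$. In our problems $\alpha_i,\beta_i>0$, so the two tools of a pair pull her belief in opposite directions.

The *score* $z_i(t)$ is the sum of the contributions of pair $i$ before date $t$, divided by $\beta_i$. By Bayes' rule,

$$\pi_t(\theta)\ \propto\ \pi_0(\theta)\exp\Big(\tfrac12\sum_i\theta_i\beta_iz_i(t)\Big).\tag{1}$$

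On average, a use of $i^-$ lowers $z_i$ by one, and a use of $i^+$ raises it by the *gain* $G_i=\alpha_i/\beta_i$.

### Instructions and payoffs

There is one *control pair* for each instruction in a finite set $Q$. The other pairs are *registers*, one of which is the *coin* $o$. The set $Q$ contains a starting instruction $q_0$ and a halting instruction $h$, which has no successor. Every instruction other than $h$ has one of four types. Throughout, $s$ denotes a sign.

- $\mathrm{Loop}(a,s,T)$ uses the tools in $T$ while the score of register $a$ has sign $s$. Here $T$ is a set of register tools, at most one from each pair, that contains $a^{-s}$. There is one successor.
- $\mathrm{Charge}(a)$ adds to register $a$ an amount comparable to the current date. There is one successor.
- $\mathrm{Branch}(a)$ passes to one of two distinct successors $q_+,q_-$, according to the sign of $z_a$.
- $\mathrm{Center}$ holds $z_o$ near zero and then lets it run away. Its one successor is a $\mathrm{Branch}(o)$ with no other predecessor.

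The successor graph will have no cycles of length one or two.

The *pattern* of a hypothesis is $S(\theta)=\{q\in Q:\theta_q=+1\}$. For $S\subseteq Q$, let $\langle S\rangle$ consist of $q^+$ for $q\in S$ and $q^-$ for $q\in Q\setminus S$. Table 1 lists the toolkits that matter.

| Line | Pattern $S(\theta)$ | Further condition | Toolkit | Payoff |
|---|---|---|---|---|
| 1 | $\emptyset$ | none | $\langle q_0\rangle$ | $\rho$ |
| 2 | $\{q\}$, $q$ a $\mathrm{Loop}(a,s,T)$ | $\theta_a=s$ | $\langle q\rangle\cup T$ | $\rho$ |
| 3 | $\{q\}$, $q$ a Loop | none | $\langle q,q'\rangle$ | $\rho^2$ |
| 4 | $\{q\}$, $q$ a $\mathrm{Charge}(a)$ | none | $\langle q,q'\rangle\cup\{a^+\}$ | $\rho$ |
| 5 | $\{q\}$, $q$ a $\mathrm{Branch}(a)$ | $\theta_a=s$ | $\langle q,q_s\rangle\cup\{a^s\}$ | $\rho$ |
| 6 | $\{q\}$, $q$ a Center | $\theta_o=s$ | $\langle q,q'\rangle\cup\{o^{-s}\}$ | $\rho$ |
| 7 | $\{q,q'\}$, $q$ not a Center, $q'\ne h$ | none | $\langle q'\rangle$ | $\rho$ |
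| 8 | $\{q,q'\}$, $q$ a Center | $\theta_o=s$ | $\langle q'\rangle\cup\{o^s\}$ | $\rho$ |
| 9 | any other pattern | none | $K^+$ | $1$ |

Table 1. The listed toolkits. Here $q'$ is a successor of $q$. Lines 5, 6, and 8 are present for both signs $s$.

Let $k$ be the number of listed toolkits, and fix a rational $\rho>0$ below both $\eta$ and $1/(2k)$. The *target payoff* $\bar w_\theta(K)$ is the largest payoff among the lines that list $K$ and apply to $\theta$, or zero if there is none. Exactly one line applies to each $\theta$, except that line 3 applies whenever line 2 does.

Lines 3 to 6 are *exits*: they raise the score of a successor. Lines 7 and 8 are *handovers*: once the successor's score is positive, they lower the score of the old instruction.

### The program

We describe the program as though scores moved at their mean rates. The appendix accounts for the errors.

Besides the coin, the registers are a ring $r_0,r_1,r_2,r_3$, scratch registers $a_1,a_2,a_3$, a booster $\mathrm{bo}$, and an input register $\mathrm{in}$. Write $\gamma=G_{\mathrm{bo}}$. All gains will be near one large number $G$, except that $G_{\mathrm{in}}$ will be near $\gamma^{2n+1}$.

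To *clear* $a$, run $\mathrm{Loop}(a,-,\{a^+\})$ and then $\mathrm{Loop}(a,+,\{a^-\})$. To *pour* $a$ into some target registers, clear the targets and run $\mathrm{Loop}(a,+,T)$, where $T$ consists of $a^-$ and the plus tools of the targets. If $a$ held the amount $x>0$, each target $i$ now holds $G_ix$.

Three amounts are kept in $r_1,r_2,r_3$. A *shift* consists of the pours

$$r_1\to r_0,\qquad r_2\to r_1,\qquad r_3\to r_2,\qquad r_0\to r_3,$$

and a *round* consists of three shifts, numbered $0,1,2$. At the start of a round, define

$$y_0=z_{r_1},\qquad y_1=G_{r_1}z_{r_2},\qquad y_2=G_{r_1}G_{r_2}z_{r_3},$$

so that $y_l$ is the amount that will leave $r_1$ in shift $l$.

In a round, each amount enters each ring register once and returns to its place. All three are therefore multiplied by the same number $G_{r_0}G_{r_1}G_{r_2}G_{r_3}$, *whatever the gains are*. To *boost* $y_l$, replace the first pour of shift $l$ by $r_1\to\mathrm{bo}\to r_0$. This multiplies $y_l$ by an additional factor $\gamma$.

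The counters of $\mathcal M$ are represented by

$$\tfrac12\gamma^{2n_l}<\frac{y_l}{y_0}<2\gamma^{2n_l},\qquad l=1,2.\tag{2}$$

The program is assembled from the following routines, with fresh instructions for each occurrence.

- **Start-up**, which begins at $q_0$. Clear and charge $a_1$, and pour it into $r_1,r_2,r_3$. Run two rounds that boost $y_0$. Then run a round that sends $y_1$ through $\mathrm{in}$, as a boost would through $\mathrm{bo}$. Now $y_1/y_0=G_{r_2}G_{\mathrm{in}}/\gamma^2$ and $y_2/y_0=G_{r_2}G_{r_3}/\gamma^2$, which represents $(n,0)$.
- **Increment $n_l$.** Run two rounds that boost $y_l$.
- **Decrement $n_l$.** Run two rounds that boost both of the other amounts.
- **Test $n_l$.** Run a round in which the first pour of shift 0 has the additional target $a_1$, and that of shift $l$ has the additional target $a_3$. Pour $a_1$ into $a_2$, and run $\mathrm{Loop}(a_2,+,\{a_2^-,a_3^-\})$. Register $a_3$ now holds $G_{a_3}y_l-G_{a_1}G_{a_2}y_0$, which is negative exactly when $n_l=0$. Finish with $\mathrm{Branch}(a_3)$.
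- **Toss.** Clear $o$, then run Center and $\mathrm{Branch}(o)$.

After start-up, the program follows $\mathcal M$, with a toss before each step. On plus it carries out the step, and on minus it returns to $q_0$. When $\mathcal M$ halts, the program goes to $h$. Every cycle in the successor graph contains a whole toss, and so has length at least four.

### Parameter values

Choose a rational $\bar\ell>0$ with $\exp(|X|\bar\ell)-1\le(1-\bar\delta)\rho^3/16$. For small rationals $\sigma_+>\sigma_->0$, put

$$p_{i^s}(\theta_i)=\tfrac12+\theta_i\sigma_s,\qquad \ell_s=\ln\frac{1+2\sigma_s}{1-2\sigma_s},\qquad G=\frac{\sigma_+\ell_+}{\sigma_-\ell_-}.$$

First take $\sigma_+$ so small that $\ell_+<\bar\ell$. Then take $\sigma_-$ so small that $|I|\sigma_-<\eta\sigma_+$ and $G\ge100|Q|$.

A listed toolkit $K$ contains at most one tool from each pair, and $\bar w_\theta(K)$ depends only on the qualities of the pairs represented in $K$. Write it as a multilinear polynomial in those qualities. Define $W(v,K)$ by substituting $(v(i^s)-\frac12)/\sigma_s$ for $\theta_i$, where $i^s\in K$. Unlisted toolkits pay zero. Payoffs are then observable, and independence gives $w_\theta=\bar w_\theta$.

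Under $\mu^{(n)}$ the tools are independent. Each plus tool is useful with probability $\frac12+\sigma_+$ and each minus tool with probability $\frac12-\sigma_-$, with one exception. The tool $\mathrm{in}^-$ is useful with probability $\frac12-\phi_n\sigma_-$, where $\phi_n\le1$ is a rational within $0.1\%$ of $G^{-2n}$. Thus $G_i=G$ for $i\ne\mathrm{in}$, and $G_{\mathrm{in}}=G/\phi_n$. This is the manager's mistake from the introduction: in each pair, one tool is good and the other very slightly bad.

Finally, $\mathcal U_n$ is the set of problems that satisfy the following strict inequalities.

- **(U1)** For all $x$, $p_x(+1)>p_x(-1)$ and $|\ell_x(0)|,|\ell_x(1)|<\bar\ell$.
- **(U2)** For all $\theta$ and $K$, $|w_\theta(K)-\bar w_\theta(K)|<\rho^3/8$.
- **(U3)** All $\alpha_i$ and $\beta_i$ are positive. The ratios $G_i/G$ for $i\ne\mathrm{in}$, and $G_{\mathrm{in}}/\gamma^{2n+1}$, lie in $(0.99,1.01)$.
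- **(U4)** The two closeness conditions of Proposition 1(a) hold strictly, $w_\mu(K^+)>1-\eta$, and $w_\mu(K)<\eta$ for $K\ne K^+$.

## 7 Concluding remarks

The construction depends on a conflict of evidence. If the two tools of each pair pushed its log-likelihood ratio in the same direction, the strong law would make the posterior under HS converge to the best-fitting hypothesis. When they push in opposite directions, the decision maker's choices can both write and erase her beliefs, and that is enough to compute with.

The result has limits. The model is large, its payoffs are contrived, and realized payoffs are large relative to their means. It depends on $\eta$ and $\bar\delta$, and the neighborhoods $\mathcal U_n$ depend on $n$. The misspecification is small relative to the distance between hypotheses, but it is as large as the effect that the hypotheses ascribe to the minus tools. Openness is within the class of paired models: the proof needs a tool to carry no evidence about other pairs, and we do not know whether undecidability survives perturbations that destroy this structure. As with any undecidability result, particular classes of problems may still be tractable.

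Francetich and Kreps (2019) argue for judging heuristics by their discounted payoffs, because long-run guarantees say little about how long the long run is. Our results give a second reason. At a fixed discount factor, simulation estimates the performance of any computable heuristic as accurately as we like, whether or not the decision maker's model is right. Once her model may be slightly wrong, no general method does the same for the long run.

## References

Andrade, Gabriel P., Rafael Frongillo, and Georgios Piliouras (2022), "No-Regret Learning in Games is Turing Complete," arXiv:2202.11871.

Asarin, Eugene, and Ahmed Bouajjani (2001), "Perturbed Turing Machines and Hybrid Systems," *Proceedings of the IEEE Symposium on Logic in Computer Science*.

Asarin, Eugene, Oded Maler, and Amir Pnueli (1995), "Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives," *Theoretical Computer Science*, Vol. 138, 35-65.

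Berk, Robert H. (1966), "Limiting Behavior of Posterior Distributions when the Model is Incorrect," *Annals of Mathematical Statistics*, Vol. 37, 51-58.

Blondel, Vincent, Olivier Bournez, Pascal Koiran, Christos Papadimitriou, and John Tsitsiklis (2001), "Deciding Stability and Mortality of Piecewise Affine Dynamical Systems," *Theoretical Computer Science*, Vol. 255, 687-96.

Braverman, Mark, Alexander Grigo, and Cristóbal Rojas (2012), "Noise vs Computational Intractability in Dynamics," *Proceedings of Innovations in Theoretical Computer Science*.

Dai, Xinyu, Daniel Chen, and Yian Qian (2026), "Dynamic Decision-Making under Model Misspecification: A Stochastic Stability Approach," arXiv:2602.17086.

Doob, J. L. (1936), "Note on Probability," *Annals of Mathematics*, Vol. 37, 363-67.

Esponda, Ignacio, and Demian Pouzo (2016), "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica*, Vol. 84, 1093-1130.

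Esponda, Ignacio, Demian Pouzo, and Yuichi Yamamoto (2021), "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, Vol. 195; arXiv:1904.08551.

Francetich, Alejandro, and David M. Kreps (2019), "Choosing a Good Toolkit, II: Bayes-rule Based Heuristics," mimeo.

Frick, Mira, Ryota Iijima, and Yuhta Ishii (2023), "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, Vol. 90, 781-814.

Fudenberg, Drew, Giacomo Lanzani, and Philipp Strack (2021), "Limit Points of Endogenous Misspecified Learning," *Econometrica*, Vol. 89, 1065-98.

Fudenberg, Drew, Gleb Romanyuk, and Philipp Strack (2017), "Active Learning with a Misspecified Prior," *Theoretical Economics*, Vol. 12, 1155-89.

Gamarnik, David (2002), "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems," *Mathematics of Operations Research*, Vol. 27, 272-93.

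Heidhues, Paul, Botond Kőszegi, and Philipp Strack (2018), "Unrealistic Expectations and Misguided Learning," *Econometrica*, Vol. 86, 1159-1214.

Henzinger, Thomas, Peter Kopke, Anuj Puri, and Pravin Varaiya (1998), "What's Decidable about Hybrid Automata?" *Journal of Computer and System Sciences*, Vol. 57, 94-124.

Madani, Omid, Steve Hanks, and Anne Condon (2003), "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence*, Vol. 147, 5-34.

Minsky, Marvin (1967), *Computation: Finite and Infinite Machines*, Englewood Cliffs, NJ: Prentice-Hall.

Nyarko, Yaw (1991), "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory*, Vol. 55, 416-27.

Soloveichik, David, Matthew Cook, Erik Winfree, and Jehoshua Bruck (2008), "Computation with Finite Stochastic Chemical Reaction Networks," *Natural Computing*, Vol. 7, 615-33.

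## A Appendix: Proofs

Fix a problem in $\mathcal U_n$, a rule that is regular with constant $\Lambda$, and a prior with $\max\pi_0/\min\pi_0\le R$. Constants, including those in $O(\cdot)$, depend only on the problem, $\Lambda$, and $R$. Conditional probabilities are given past choices and observations.

Under each $\theta$, the best target payoff exceeds all others by at least $\rho^2/2$. By (U2), $K^*_\theta$ is therefore unique and is given by the best applicable line of Table 1. It follows that a regular rule almost surely chooses only listed toolkits and $X$. Each of these contains a tool from every control pair.

Let $A=\{\theta:K^*_\theta=K^+\}$. Its patterns are those that contain $h$, have three or more elements, or consist of two nonadjacent instructions. So enlarging the pattern of a hypothesis in $A$ keeps it in $A$.

Choose $d\in(0,1]$ so that every observation moves its pair's score by at least $d$. By (U1), the move is upward if the tool is useful and downward otherwise. Let $D_0$ bound the change in any score in one date, and put

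$$D=\lceil 20D_0/d\rceil,\qquad L=4D(D+2),\qquad p_0=\min_v\mu(v),\qquad b(t)=(\ln t)^2.$$

For part (e), we allow the clock to start at a date $t_0\ge0$, with arbitrary scores satisfying $|z_i(t_0)|\le Dt_0$. Beliefs are then still given by (1), and the bound on the probability of choosing $X$ is $\Lambda/(t-t_0+1)$. The original setting is $t_0=0$. In all cases $|z_i(t)|\le Dt$. Comparing each $\theta$ in (1) with the profile that differs from it only at $i$ gives

$$\pi_t\{\theta:\theta_iz_i(t)\le-x\}\le R\exp(-\beta_ix)\qquad(x\ge0).\tag{A.1}$$

We use six lemmas. Given a constant $B$, call $\theta$ *compatible* at $t$ if $\theta_i$ is the sign of $z_i(t)$ whenever $|z_i(t)|\ge B$. Call a tool *forced* if it belongs to $K^*_\theta$ for every compatible $\theta$.

**Lemma 1.** *There are constants $B\ge D$ and $U$ such that the following hold when $t-t_0$ is large.*

*(a) With conditional probability at least $1-1/(2D+2)$, $K_t=K^*_\theta$ for a compatible $\theta$. If $i^s$ is forced, the conditional mean increment of $sz_i$ is at least $1/2$.*

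*(b) Let $J\subseteq I$, and suppose $s_iz_i(t)\ge B+U$ for all $i\in J$. Suppose that, before some stopping time, the tools $i^{s_i}$, $i\in J$, are forced whenever $s_iz_i\ge B$ for all $i\in J$. Then with conditional probability at least $1/2$, $s_iz_i(t')\ge B+(t'-t)/4$ for all $i\in J$ and all $t'\ge t$ up to that stopping time.*

*Proof.* By regularity and (A.1), any other choice has total probability at most $\Lambda R\sum_i\exp(-\beta_iB)+\Lambda/(t-t_0+1)$. This gives the first claim for large $B$. A listed toolkit containing $i^s$ raises $sz_i$ by at least one on average, and any toolkit lowers it by at most $D$. This gives the second.

For (b), stop also when some $s_iz_i$ falls below $B$. Until then, $\exp(-\lambda[s_iz_i(t')-t'/4])$ is a supermartingale for a small $\lambda>0$ that depends only on $D$. By the maximal inequality, the bracket ever falls by $U$ with probability at most $\exp(-\lambda U)$. Choose $U$ with $|I|\exp(-\lambda U)\le1/2$. ■

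Call $\theta$ *plausible* at $t$ if $\theta_iz_i(t)\ge-b(t)$ for all $i$. A Center instruction $q$ with successor $c$ is *in charge* if $z_q\ge B$ and all control scores other than $z_q,z_c$ are at most $-B$.

While $q$ is in charge, every compatible hypothesis falls under line 6 or line 8, so its toolkit contains a coin tool. By Lemma 1(a), for either sign $s$,

$$\mathbf P(z_c\text{ and }sz_o\text{ both rise by at least }d\text{ at this date}\mid\text{past})\ge p_0/2.\tag{A.2}$$

**Lemma 2.** *For $T\ge t_0$, let $\Omega_T$ be the event that, for every $t\ge T$:*

*(i) $K_t=X$, or $K_t=K^*_\theta$ for a plausible $\theta$.*

*(ii) $X$ has been chosen at most $b(t)$ times before $t$.*

*(iii) If a tool is used $j$ times in an interval of dates before $t$, its total contribution to its pair's score is within $\sqrt{j\,b(t)}$ of $j$ times its mean.*

*(iv) If $t\ge2T$, and a Center is in charge with $z_c\ge B$ throughout $[t,t+\sqrt t]$, then $|z_o|\ge t^{1/5}$ at some date in that interval.*

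*Then $\mathbf P(\Omega_T)\to1$ as $T\to\infty$, uniformly in $t_0\le T$, the starting scores, and the rule.*

*Proof.* We give bounds on the failure probabilities at $t$ that are summable over $t$.

For (i), the bound is $\Lambda R\sum_i\exp(-\beta_ib(t))$.

For (ii), the exponential of the number of uses of $X$ has expectation at most $\prod_{j\le t}(1+2\Lambda/j)=O(t^{2\Lambda})$. The bound is therefore $O(t^{2\Lambda}\exp(-b(t)))$.

For (iii), the successive observations of a tool are i.i.d., since the decision to use it precedes the draw of the state (Doob, 1936). If there are only finitely many, extend them by independent copies. Apply Hoeffding's inequality to each of the at most $t^2$ blocks among the first $t$ observations. The bound is $O(t^2\exp(-\lambda b(t)))$ for some $\lambda>0$.

For (iv), take $\lfloor t^{1/4}\rfloor$ consecutive blocks of $\lfloor t^{1/4}\rfloor$ dates. At the start of a block, choose $s$ with $sz_o\ge0$. By (A.2), with probability bounded away from zero, a fixed number of dates brings $sz_o$ above $B+U$, unless the premise of (iv) fails first. Under that premise, line 8 forces $o^s$ while $sz_o\ge B$. By Lemma 1(b), with probability at least $1/2$ either the premise fails or $sz_o$ reaches $t^{1/5}$ within the block. So the bound is $(1-p)^{\lfloor t^{1/4}\rfloor}$ for some $p>0$. ■

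### Visits

Lemmas 3 to 5 concern a fixed path in $\Omega_T$ and large dates $\tau\ge T$.

A date is *normal* if $K_t=K^*_\theta$ for a plausible $\theta\notin A$. We fix such a $\theta$ and speak of the pattern and the line of that date.

A *visit to $q$* begins at a date $\tau$ with $z_q(\tau)\ge10\tau$. It consists of the dates in $[\tau,\tau_2)$, where $\tau_2$ is the first date $t>\tau$ with $z_q(t)\le b(t)$. The pattern of every normal date in the visit contains $q$. Hence the only control plus tools used on those dates belong to $q$ and its successors.

The visit is *clean* if at $\tau$ all other control scores are at most $-\tau/2$, except possibly that of one predecessor of $q$, which is at most $b(\tau)$.

A number $\omega$ is an *allowance* for the visit if $b(L\tau)\le\omega\le\epsilon_0\tau$ and at most $\omega$ of the visit's dates before $L\tau$ are not normal. Here $\epsilon_0$ is a small constant.

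Consider an interval in $[\tau,L\tau)$ with at most $\omega$ abnormal dates, in which $i^+$ and $i^-$ are used on $j^+$ and $j^-$ normal dates. By (iii), $z_i$ changes by

$$G_ij^+-j^-+O\big(\sqrt{(j^++j^-)\omega}+\omega\big).\tag{A.3}$$

In particular:

$$\text{if }i^{-s}\text{ is not used on normal dates, }sz_i\text{ falls by at most }O(\omega).\tag{A.4}$$

Let $\Delta=O(\sqrt{\tau\omega})$ exceed both $D(\omega+1)$ and the error in (A.3) on all such intervals. We take $\epsilon_0$ so small that the terms $O(\Delta)$ below are negligible compared with $\tau/D$, and hence with $\tau/G$.

**Lemma 3.** *Suppose a visit to $q$ has an allowance. Then $q\ne h$, and there are a successor $q'\ne h$ and a date $\tau_1\ge\tau$ such that $9\tau_1\le\tau_2<L\tau$, $z_{q'}\ge2\Delta$ on $[\tau_1,\tau_2]$, and every normal date in $[\tau_1,\tau_2)$ is a handover to $q'$. A clean visit to $q'$ begins at $\tau_2$.*

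*Proof.* The visit contains a normal date, so $q\ne h$. Let $\tau_1$ be the first date from $\tau$ on at which a successor of $q$ has score at least $3\Delta$. Consider a date $t$ with $\tau<t\le\min(\tau_1,\tau_2,L\tau)$. Every successor's score is at most $4\Delta$ at $t$.

On normal dates, $q^-$ is used only in handovers to successors. At the first handover to a given successor, that successor's score is at least $-\Delta$. Applying (A.3) from then until $t$ shows that there are at most $(t-\tau+6\Delta)/(0.99G)$ handovers to it. There are at most two successors, so

$$z_q(t)\ge10\tau+(0.99G-3)(t-\tau)-O(\Delta)\ge9t.$$

Thus the visit has not ended by $\min(\tau_1,L\tau)$.

Next we count the normal dates in $[\tau,t)$. They are of three kinds.

1. Dates whose pattern includes a predecessor. Predecessors' scores start at most $D\tau$ and are pushed down on every normal date. So there are at most $D\tau+O(\Delta)$ such dates.
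2. Dates of line 2. Each pushes $sz_a$ down by at least one on average, no normal date pushes it up, and each requires $sz_a\ge-\Delta$. There are again at most $D\tau+O(\Delta)$.
3. Dates that use a successor's plus tool. By (A.3), there are at most $3(t-\tau+D\tau)/G+O(\Delta)$.

Adding these counts and the abnormal dates gives $t-\tau\le3D\tau$. Hence $\tau_1\le4D\tau$ and $z_q(\tau_1)\ge9\tau_1$. Both inequalities also hold if $\tau_1=\tau$.

Let $q'$ be a successor with $z_{q'}(\tau_1)\ge3\Delta$. While $z_q$ and $z_{q'}$ both exceed $b(t)$, a normal date must have pattern exactly $\{q,q'\}$, and so it uses $\langle q'\rangle$. By (A.3) and induction on the date, $z_{q'}\ge2\Delta$ until $\min(\tau_2,L\tau)$. There is a normal date within $\omega$ dates of $\tau_1$. So $q'\ne h$, and every control score other than $z_q,z_{q'}$ is at most $2\Delta$ at $\tau_1$.

From $\tau_1$ on, all control scores except $z_{q'}$ fall at unit rate, up to an error $O(\Delta)$. Since $9\tau_1\le z_q(\tau_1)\le D\tau_1$, we get

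$$\tau_2=\tau_1+z_q(\tau_1)+O(\Delta)\in[9\tau_1,L\tau).$$

At $\tau_2$, the score $z_{q'}$ is at least $0.99G\cdot\frac89\tau_2-O(\Delta)\ge10\tau_2$. The score $z_q$ is at most $b(\tau_2)$, and the other control scores are at most $-\frac89\tau_2+O(\Delta)\le-\tau_2/2$. ■

**Lemma 4.** *There is a constant $C$ such that, in a clean visit to $q$ with allowance $\omega$:*

*(a) Registers that $q$ does not mention change by $O(\omega)$.*

*(b) If $q$ is $\mathrm{Loop}(a,s,T)$ and $x=sz_a(\tau)$, then $sz_a(\tau_2)=\min(x,0)+O(\omega)$. If also $s=+$ and $x\ge\omega$, the tools in $T$ are used on $x+O(\sqrt{x\omega})$ normal dates.*

*(c) If $q$ is $\mathrm{Charge}(a)$, then $z_a$ rises by at least $\tau/4$.*

*(d) If $q$ is $\mathrm{Branch}(a)$ and $sz_a(\tau)\ge C\omega$, then $q'=q_s$.*

*(e) If $q$ is a Center and $sz_o=x\ge C\omega$ at some date in $[\tau_1,\tau_2)$, then $sz_o(\tau_2)\ge x-O(\omega)$.*

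*Proof.* The score of $q'$ must climb from $-\tau/2$ or less to $-\Delta$ before a handover to $q'$ is possible. Among normal dates, only exits can raise it until then. By (A.3), there are at least $\tau/(3G)$ exits toward $q'$. This gives (c). Part (a) holds because those registers move only on abnormal dates.

For (b), on normal dates register $a$ is touched only by line 2. Line 2 requires $sz_a\ge-\omega$, and line 3 requires $sz_a\le\omega$. Line 3 is used at least once, so $sz_a(\tau_2)\le O(\omega)$ by (A.4). If line 2 is never used, then $sz_a(\tau_2)=x+O(\omega)$. If it is used, its first and last uses show that $x\ge-O(\omega)$ and $sz_a(\tau_2)\ge-O(\omega)$. The first claim follows in both cases. For the second, (A.3) shows that the number $j$ of uses of line 2 satisfies $j=x+O(\sqrt{j\omega}+\omega)$.

In (d) and (e), as long as the register's score has sign $s$ and magnitude above $\omega$, normal dates use only its tool of sign $s$, if they touch it at all. By (A.4), this situation persists when $C$ is large. In (d), all exits are then toward $q_s$. ■

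A *run* is a succession of clean visits that begins at $q_0$ and lasts until the next return to $q_0$. Its stage 0 is the start-up. Its stage $m\ge1$ is the $m$th step of $\mathcal M$ together with the preceding toss. A stage has at most $\nu$ visits, for a constant $\nu$.

**Lemma 5.** *There is a constant $\epsilon_1>0$ with the following property. Consider an initial segment of a run that begins at date $\tau$. Suppose its visits in stage $m$ have allowances at most $\omega_m$, where, over the stages that the segment reaches,*

$$\sum_m\sqrt{\frac{\omega_m}{2^m\tau}}\le\epsilon_1.\tag{A.5}$$

*Then (2) holds, with the correct counters, at the end of each completed stage. Whenever the segment arrives at the Branch of a test in stage $m$, $z_{a_3}$ has the correct sign and magnitude at least $C\omega_m$.*

*Proof.* By Lemma 4, clearing a register leaves it at $O(\omega_m)$. Pouring an amount $x\ge\omega_m$ leaves $G_ix(1+O(\sqrt{\omega_m/x}))$ in each target $i$. An amount that waits in a register for one stage suffers a relative error of at most the same order.

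The charge supplies at least $\tau/5$. Each later completed stage contains a round, which more than doubles all three amounts, errors included. By induction, every amount poured or kept for later use in stage $m$ is at least a constant times $2^m\tau$. So stage $m$ changes each ratio $y_l/y_0$ as described in Section 6, up to a factor $1+O(\sqrt{\omega_m/(2^m\tau)})$. The ring gains contribute no error, since they cancel.

By (U3), the error-free start-up ratios are within $5\%$ of $\gamma^{2n}$ and $1$. By (A.5), the product of all error factors is within $10\%$ of one if $\epsilon_1$ is small. This proves (2).

In a test, (2) and (U3) show that the ratio of $G_{a_3}y_l$ to $G_{a_1}G_{a_2}y_0$ is at most $3/G$ if $n_l=0$ and at least $G/3$ otherwise. Both terms are computed with small relative error. Their difference therefore has the correct sign and magnitude at least $y_0$, which exceeds $C\omega_m$ if $\epsilon_1$ is small. ■

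### The coin

For a constant $\kappa>0$, call $t$ a *toss date* if, for some Center $q$, we have $z_q(t)\ge B$, all other control scores are at most $-t/(10G)$, and $|z_o(t)|\le\kappa t$. Let $c$ be the successor of $q$, and let $\hat t$ be the first later date at which $z_c\ge t$ or $q$ is not in charge.

The toss *misses* the sign $s$ if $\hat t$ is finite, $q$ is in charge at $\hat t$, and $sz_o(\hat t)<t/(8D)$.

**Lemma 6.** *There are $\kappa,p>0$ such that, at every sufficiently late toss date and for either sign $s$, the toss does not miss $s$ with conditional probability at least $p$.*

*Proof.* Let $t_1$ be the first date after $t$ at which $z_c>-B$ or $q$ is not in charge. We first bound $|z_o(t_1)|$.

Before $t_1$, line 6 forces $c^+$. When $|z_o|\ge B$, it also forces the coin tool that pushes $z_o$ toward zero. In that case, by Lemma 1(a), $\exp(\lambda|z_o|)$ shrinks in conditional mean by a factor of at most $1-\lambda/4$, for a small constant $\lambda>0$. Choose $\lambda'>0$ with $\exp(\lambda'D)(1-\lambda/4)\le1$, and put

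$$F=\exp(\lambda|z_o|+\lambda'z_c),\qquad H=\exp(\lambda'z_c),\qquad\kappa=\frac{\lambda'}{10G\lambda}.$$

Before $t_1$, the conditional mean increment of $F$ is at most $C_1H$, where $C_1=\exp(\lambda(B+D)+\lambda'D)$. By Jensen's inequality, that of $H$ is at least $\lambda'H/2$. So $F-(2C_1/\lambda')H$, stopped at $t_1$, is a supermartingale. We have $F\le1$ at the toss date and $H\le1$ up to $t_1$. Fatou's lemma gives

$$\mathbf E\big[F(t_1)\mathbf 1_{\{t_1<\infty\}}\mid\text{past at }t\big]\le1+2C_1/\lambda'.$$

If $q$ is in charge at $t_1$, then $z_c(t_1)>-B$. By Markov's inequality, there is a constant $U_0$ such that, with probability at least $1/2$, one of three things happens: $t_1=\infty$, or $q$ is not in charge at $t_1$, or $q$ is in charge and $|z_o(t_1)|\le U_0$. In the first two cases the toss does not miss $s$.

In the third case, $|z_c(t_1)|\le B$. If $q$ ceases to be in charge before $z_c$ reaches $t$, the toss does not miss. Until that happens, (A.2) applies, so with probability bounded away from zero a fixed number of dates brings both $z_c$ and $sz_o$ above $B+U$. Line 8 then forces $c^+$ and $o^s$, and Lemma 1(b) applies. For large $t$, the score $z_c$ needs at least $t/(2D)$ further dates to reach $t$. With probability at least $1/2$, if $q$ is still in charge by then, $sz_o\ge t/(8D)$. ■

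### Proofs of the propositions

*Proof of Proposition 1(a).* The set $\mathcal U_n$ is open, and (a) is (U4). We must check that $\mathcal U_n$ contains the problem constructed in Section 6. Conditions (U1) to (U3) hold by construction. The distance from $\mu^{(n)}$ to $\mu_+$ is at most $2|I|\sigma_-$, while any two hypotheses are at least $2\sigma_+$ apart.

Under $\mu^{(n)}$, the variables substituted for the $\theta_i$ in the definition of $W$ are independent, with means in $[-1,1]$. The mean is $1$ for plus tools. Hence $w_\mu(K^+)=1$. For any other $K$, $w_\mu(K)$ is a convex combination of the $\bar w_\theta(K)$, and so it lies in $[0,\rho]$. Under $\mu_+$ the corresponding payoffs are $1$ and $0$. Since $\rho<\eta$, (U4) holds. ■

*Proof of Proposition 1(b).* TS is regular with $\Lambda=1$. BUCB and BUCBx are regular with $\Lambda$ equal to the larger of one and the reciprocal of their threshold.

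AM, ADP$m$, and the optimal strategy maximize $w(\pi,K)+\delta\mathbf E^\pi u(\pi')$, where $\pi'$ is the next posterior and $u$ is a continuation value, equal to zero for AM. The function $u$ is a supremum of linear functions of the belief, one for each continuation plan. By (U2), their coefficients are at most $2/(1-\bar\delta)$ in absolute value. By (U1), $\|\pi'-\pi\|_1\le(1-\bar\delta)\rho^3/16$. So $|u(\pi')-u(\pi)|\le\rho^3/8$, and the chosen $K$ is within $\rho^3/4$ of maximizing $w(\pi,\cdot)$. By (U2), it is within $\rho^3/2$ of maximizing $\bar w(\pi,\cdot)=\sum_\theta\pi(\theta)\bar w_\theta(\cdot)$.

Let $M=\sum_\theta\pi(\theta)\bar w_\theta(K^*_\theta)\ge\rho^2$. Target payoffs are nonnegative, so one of the $k$ listed toolkits has $\bar w(\pi,\cdot)\ge M/k\ge2\rho M$. On the other hand, $\bar w_\theta(K)\le\rho\,\bar w_\theta(K^*_\theta)$ whenever $K\ne K^*_\theta$. Therefore

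$$2\rho M-\rho^3/2\le\bar w(\pi,K)\le\rho M+\pi[K],$$

and $\pi[K]\ge\rho^3/2$. These rules, and hence also HS, are regular with $\Lambda=2/\rho^3$. ■

*Proof of Proposition 1(c).* Take $t_0=0$. Almost surely some $\Omega_T$ occurs, so $X$ has frequency zero. By the strong law for martingales with bounded increments, the averages of $W(v_t,K_t)-w_\mu(K_t)$ tend to zero.

Let $\mathcal L$ be the event that toolkits other than $K^+$ and $X$ are chosen only finitely often. On $\mathcal L$, all scores tend to $+\infty$ by (ii) and (iii), and she learns.

Fix $\epsilon>0$ and suppose $\pi_t(A)\ge\epsilon$ at a late date $t$. By (A.1), there is $\theta\in A$ for which the scores $z_q$, $q\in S(\theta)$, are bounded below by a constant depending on $\epsilon$. A fixed number $j$ of dates on which all tools are useful raises these scores above $B+U$, and this has probability at least $p_0^j$. While they remain at least $B$, every compatible hypothesis is in $A$, so every plus tool is forced. By Lemma 1(b), with probability at least $1/2$ they then grow linearly forever. In that case $\sum_t(1-\pi_t(A))<\infty$ by (A.1), and regularity and the conditional Borel–Cantelli lemma give $\mathcal L$.

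So the conditional probability of $\mathcal L$ is bounded away from zero at late dates with $\pi_t(A)\ge\epsilon$. By Lévy's zero–one law, $\pi_t(A)\to0$ almost surely outside $\mathcal L$. Regularity and the martingale strong law then give $K^+$ frequency zero. By (U4), the upper limit of her average payoff is at most $\eta$.

Outside $\mathcal L$, therefore, only $o(t)$ of the first $t$ dates are abnormal. Every normal date uses a control plus tool, so

$$\sum_{q\in Q}z_q(t)\ge(0.99G-|Q|)t-o(t)\ge10|Q|t$$

for large $t$. Thus a visit begins at any late date $\tau$, and it has an allowance $\omega=o(\tau)$. Lemma 3 now gives:

> (∗) Almost surely outside $\mathcal L$, all late dates are covered by an infinite succession of clean visits. These follow the successor graph, avoid $h$, and have allowances $o(\tau)$.

At the end of a visit that hands over to $q'$, the tool $q'^+$ has frequency at least $8/9-o(1)$. At the end of the next visit, its frequency is at most $1/9+o(1)$. Likewise, an instruction's score is at least $10t$ when a visit to it begins, and at most $-t/2$ when the following visit ends. As $Q$ is finite, neither frequencies nor beliefs converge. She cycles. ■

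*Proof of Proposition 1(d).* Suppose $\mathcal M$ halts on input $n$ after $m^*$ steps. Select toss dates recursively. The first is the first toss date that is late enough for Lemma 6. Each later one is the first toss date after the date $\hat t$ of its predecessor. If there is no such date, say that the remaining tosses miss neither sign.

Group the selected tosses into blocks of $m^*+1$. Call a block *good* if its first toss does not miss $-$ and the others do not miss $+$. By Lemma 6, each block is good with conditional probability at least $p^{m^*+1}$. So almost surely infinitely many blocks are good.

Take a path with infinitely many good blocks on which the succession in (∗) exists. We first match its late selected tosses with its late visits to Center instructions.

Consider a late visit to a Center $q$ with successor $c$, beginning at $\tau$. The coin has just been cleared, so $z_o(\tau)=o(\tau)$. Up to the date $\tau+\lceil\tau/(8G)\rceil$, (A.3) gives $z_c<-\tau/3$, so there are no handovers to $c$. Whenever $|z_o|>b(t)$, the normal dates that touch the coin push it toward zero. Hence $|z_o|=o(\tau)$ throughout, by (A.4). By the end of this interval, the predecessor's score is at most $-\tau/(8G)+o(\tau)$. So the visit contains a toss date.

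Let $t$ be its first toss date. From $t$ on, all control scores other than $z_q,z_c$ stay below $-B$, by (A.4), so $q$ is in charge for the rest of the visit. Since $z_c(\tau_2)\ge10\tau_2$, we have $\tau_1\le\hat t<\tau_2$. After $\hat t$, $z_c$ stays positive, so the visit has no further toss dates.

Conversely, a late toss date must lie in a visit to its Center, because that instruction has the only positive control score. Every $\hat t$ is finite, because no Center stays in charge forever. So late selected tosses correspond one to one, and in order, to late Center visits.

If such a toss does not miss $s$, then $sz_o(\hat t)\ge t/(8D)$. By Lemma 4(e) and (d), the ensuing Branch goes to its successor of sign $s$.

Every cycle of the successor graph contains a toss, so there are infinitely many Center visits. Take a late good block. Its first toss sends the program to $q_0$, say at date $\tau$, and each of its other tosses lets the run continue. Stages 0 to $m^*$ end by the date $L^{\nu(m^*+1)}\tau$, and their allowances are $o(\tau)$. So (A.5) holds if the block is late enough. By Lemmas 5 and 4(d), the run follows $\mathcal M$ for $m^*$ steps and arrives at $h$. This contradicts (∗). Hence $\mathcal L$ has probability one. ■

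*Proof of Proposition 1(e).* Suppose $\mathcal M$ does not halt on input $n$. Start the clock at a large $t_0$, with

$$z_{q_0}\ge10t_0,\qquad z_q\le-t_0/2\quad(q\in Q\setminus\{q_0\}),\qquad|z_i|\le Dt_0\quad(i\in I).\tag{A.6}$$

A clean visit to $q_0$ begins at $t_0$. We claim that, on $\Omega_{t_0}$, no hypothesis in $A$ is ever plausible.

Consider a clean visit to $q$ that begins at $\tau\ge t_0$, and put $\omega=b(L\tau)$. Call the visit *decided* if $q$ is not a Branch, or if it is a $\mathrm{Branch}(a)$ with $|z_a(\tau)|\ge C\omega$. Suppose it is decided and that the designated successor $q'$ is not $h$.

Suppose some hypothesis in $A$ is plausible at a date of the visit before $L\tau$, and let $t^*$ be the first such date. By (i) and (ii), at most $\omega$ dates in $[\tau,t^*)$ are abnormal, so (A.3) and (A.4) apply on that interval. By induction on the date, the register of a Branch keeps its sign and a magnitude above $\omega$, and the score of the other successor stays below $-\omega$. Thus the only control plus tools used on normal dates are $q^+$ and $q'^+$.

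It follows that all control scores remain below $-\omega$ up to $t^*$, except those of $q$, $q'$, and the one exceptional predecessor. That predecessor's score is below $-\omega$ after $O(\Delta)$ dates, while $z_{q'}$ is below $-\omega$ for the first $\tau/(3D)$ dates. So every plausible pattern at $t^*$ is contained in a set of two adjacent instructions, neither of which is $h$. Such a pattern is not in $A$, a contradiction.

Therefore $\omega$ is an allowance for the visit. By Lemmas 3 and 4, the visit ends before $L\tau$ and is followed by a clean visit to $q'$. No hypothesis in $A$ is plausible during it.

To prove the claim by induction on visits, it remains to show that each visit is decided and that $h$ is never the designated successor.

- *Tests.* In stage $m$ of a run begun at $\tau\ge t_0$, the allowances are at most $b(L^{\nu(m+1)}\tau)=O((\ln\tau+m)^2)$. The sum in (A.5), over all $m$, is $O(\tau^{-1/2}\ln\tau)$, which is below $\epsilon_1$ for large $t_0$. By Lemma 5, applied to the visits already completed, every test is decided and the run follows $\mathcal M$. It is therefore never directed to $h$.
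- *Tosses.* In a Center visit, the Center is in charge and $z_c\ge B$ throughout $[\tau_1,\tau_2)$. This interval has length at least $8\tau_1$. Also $\tau_1\ge2t_0$, since the visit is not the first. By (iv), $|z_o|$ reaches $\tau_1^{1/5}$ in the interval. By Lemma 4(e), it is at least $\tau_1^{1/5}-O(\omega)>C\,b(L\tau_2)$ at $\tau_2$. So the ensuing Branch is decided.

This proves the claim. On $\Omega_{t_0}$, she never chooses $K^+$, and so by (c) she almost surely cycles. Moreover, $\mu_+$ is never plausible, so (A.1) gives $\pi_t(\mu_+)<1/2$ at all dates when $t_0$ is large. By Lemma 2, $\mathbf P(\Omega_{t_0})\to1$.

For the open set of priors, fix a sufficiently large $t_0$ and scores satisfying (A.6). Let the factor $\pi_0$ in (1) range over all distributions with $\max\pi_0/\min\pi_0<2$. The resulting starting beliefs form a nonempty open set, and all our estimates are uniform over it.

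Finally, take an arbitrary full-support prior. With probability at least $p_0^j$, on each of the first $j$ dates the two tools of $q_0$ are useful and no others are. Afterward $z_{q_0}\ge dj$, all other control scores are at most $-dj$, and all scores are at most $D_0j$ in absolute value. Relabel the current date as $t_0=\lfloor dj/10\rfloor$. For large $j$, (A.6) holds, and the continuation of her rule is regular with the same constant. So she cycles with positive probability. ■

*Proof of Proposition 2.* (a) The set $\mathcal U_n$ is defined by finitely many strict inequalities between computable continuous functions. Its rational points can therefore be enumerated, given $n$. Run the supposed algorithm on all of them in parallel. Since $\mathcal U_n$ is nonempty and open, one of these computations gives an answer. By Proposition 1, the answer is yes exactly when $\mathcal M$ halts on $n$. This would decide halting.

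(b) Given $n$, run the supposed algorithm on each rational full-support prior in turn, and stop if it returns a number below $1/2$. By Proposition 1(d) and (e), this search stops exactly when $\mathcal M$ does not halt on $n$. Running it alongside $\mathcal M$ would decide halting.

(c) Under TS, the probability that $\pi_t(\mu_+)\ge1/2$ for some $t\le T(n,\pi_0)$ is a finite sum of rational numbers and can be computed. Search the rational full-support priors for one that makes this probability less than $1/2$. By Proposition 1(d) and the assumed property of $T$, there is none if $\mathcal M$ halts on $n$. By Proposition 1(e), there is one if it does not. Once again, running the search alongside $\mathcal M$ would decide halting. ■
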